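\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Every Dyson Index $\beta\geq1$ Occurs in Mesoscopic\\ Linear Statistics of Quantum Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bounded edge lengths, Maltsev and Osman obtained the GOE variance for mesoscopic linear statistics of random regular quantum graphs with equi-transmitting vertices, and the GUE variance for complete graphs with Haar vertices. We determine how far the hypothesis on the lengths can be relaxed. We use smooth band-limited test functions, subtract the Weyl term and, in the first ensemble, average over the energy. In that ensemble, with independent lengths from a fixed atomless law, the GOE variance persists if and only if the truncated mean of the law is slowly varying. If the law has tail $x^{-1/\beta}$ with $\beta>1$, then on every mesoscopic scale the statistic is asymptotically Gaussian with the variance of the Gaussian $\beta$-ensemble. In particular, a time-reversal invariant Laplacian can have the GUE variance. In the second ensemble, suitably arranged lengths proportional to $j^{-\beta/2}$ produce every $\beta>2$.
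\end{abstract}

\section{Introduction}

A quantum graph describes waves that travel freely along the edges of a network and scatter at its vertices. Since the work of Kottos and Smilansky \cite{KS}, such graphs have been a testing ground for the Bohigas--Giannoni--Schmit conjecture \cite{BGS}. According to this conjecture, the spectral fluctuations of a chaotic system depend only on its symmetries. They should follow the Gaussian Orthogonal, Unitary or Symplectic Ensemble (GOE, GUE, GSE), with Dyson index $\beta=1,2,4$ respectively.

The index can be read from a linear statistic $\sum_j h((k_j-\lambda)/\eta)$ of the eigenvalues $k_j$. The scale $\eta$ is called mesoscopic if it tends to zero while the window contains a growing number of eigenvalues. For the Gaussian $\beta$-ensemble, a smooth mesoscopic statistic in the bulk is asymptotically normal with variance
\begin{equation}\label{eq:sigma}
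\sigma_\beta^2(h)=\frac4\beta\int_0^\infty t\,|\hat h(t)|^2\diff t,\qquad \hat h(t)=\frac1{2\pi}\int h(x)e^{ixt}\diff x;
\end{equation}
see for example \cite{BL}.

Few results of this kind are available for graphs. For adjacency matrices of random regular graphs of fixed degree, bulk universality has recently been proved (see \cite{HHW}), and Lee \cite{Lee} has obtained a mesoscopic central limit theorem for $\eta\gg1/\log N$. For quantum graphs, the closest work is that of Maltsev and Osman \cite{MO}. They find the variance $\sigma_1^2$ for random regular graphs with symmetric equi-transmitting vertices, and $\sigma_2^2$ for complete graphs with independent Haar vertices, a model introduced in \cite{KSch}. In the revised version of \cite{MO} both results hold for $\eta\gg|E|^{-1/4}$, where $|E|$ is the number of edges, and the authors expect them to hold for $\eta\gg|E|^{-1}$. Both proofs use bounds on the edge lengths to replace the length of a long cycle by its mean.

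In this paper we show that some such hypothesis is necessary, and we identify the sharp one. We prove a central limit theorem for both ensembles with general lengths, averaging over the energy in the first. The random matrix variance appears exactly when the lengths satisfy a Lindeberg-type condition. This gives the full range $\eta\gg|E|^{-1}$ for bounded lengths. For lengths with tail index $\alpha<1$ the condition fails, and the variance is $\alpha$ times the random matrix value on every mesoscopic scale. The functional in \eqref{eq:sigma} survives, but its coefficient no longer identifies the symmetry class.

The effect has a simple heuristic explanation. In the diagonal approximation, cycles with $n$ edges and metric length $t$ have total weight proportional to $n^{-1}\Prob(l_1+\dots+l_n\in\mathrm{d}t)$. The sum over $n$ has Laplace transform $-\log(1-\E e^{-sl})$. As $s\to0$ this behaves like $-\log s$ when the mean is finite, and like $-\alpha\log s$ for tail index $\alpha<1$. The relation between the form factor and classical return probabilities or determinants is well known in physics \cite{AIS,AA}, as are renewal approximations for intermittent dynamics \cite{BER,Dah}. Rigorous departures from \eqref{eq:sigma} caused by diffusion were obtained for band matrices in \cite{EK}. A continuous Dyson index is also known to arise in one-dimensional operators with critically decaying randomness \cite{KiSt,KVV}. Here the graphs are expanders, and the index comes from the time spent on long edges.

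The proof does not count pairs of cycles. We apply Stein's method \cite{Stein} one edge at a time. This reduces the problem to the scattering matrix of the graph with at most three edges removed.

Section \ref{s:results} contains the models and results, and Section \ref{s:trace} the trace formula and some scattering identities. The central limit theorem is proved in Section \ref{s:general} and its consequences in Section \ref{s:examples}. Section \ref{s:remarks} gives further examples and discusses the limitations of the results.

\section{Main Results}\label{s:results}

Let $G=(V,E)$ have edge lengths $l_e>0$ and total length $L$. Each vertex $v$ carries a unitary $U^{(v)}$ indexed by the half-edges at $v$. On the set of all $M=2|E|$ half-edges define $\Sigma=\bigoplus_vU^{(v)}$. Define $\Omega(k)$ by $\Omega_{ab}=\Omega_{ba}=e^{ikl_e}$ if $a,b$ are the two halves of $e$, with all other entries zero. The \textbf{eigenvalues} $k_j$ are the real zeros of $\det(1-\Sigma\Omega(k))$, counted with multiplicity.

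A $d\times d$ unitary is \textbf{equi-transmitting} \cite{HSW} if its diagonal vanishes and its other entries have modulus $(d-1)^{-1/2}$. Real symmetric examples exist, for instance for $d=6$. If all the $U^{(v)}$ are real and symmetric, then the $k_j^2$ with $k_j>0$ are the positive eigenvalues of a self-adjoint Laplacian that commutes with complex conjugation \cite{KoS}.

\begin{definition}[Model 1]
Fix $d\ge3$ and symmetric equi-transmitting matrices $U^{(v)}\in\mathrm U(d)$. Let $G$ be a uniform simple $d$-regular graph on $N$ vertices, with the half-edges at each vertex ordered uniformly at random. The lengths are independent samples from an atomless probability measure $\mu$ on $(0,\infty)$, which may depend on $N$. Set $\beta_0=1$.
\end{definition}

\begin{definition}[Model 2]
Let $G=K_{N+1}$ and let the $U^{(v)}\in\mathrm U(N)$ be independent Haar unitaries. The lengths are deterministic, and $\mu=|E|^{-1}\sum_e\delta_{l_e}$. Set $\beta_0=2$.
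\end{definition}

A \textbf{test function} is a real function $h$ with $\hat h\in C_c^\infty(\mathbb R)$. We subtract the Weyl term from the linear statistic and write
\[
\mc L_{\lambda,\eta,h}=\sum_jh\Bigl(\frac{k_j-\lambda}\eta\Bigr)-2\eta L\hat h(0).
\]
In Model 1 we sample the metric graph once and then vary the energy. Thus $\mathsf P$ denotes the limiting distribution of $\mc L_{\lambda,\eta,h}$ for $\lambda$ uniform on $[0,\Lambda]$ as $\Lambda\to\infty$; it depends on the sampled graph. In Model 2, $\mathsf P$ denotes the law of $\mc L_{\lambda,\eta,h}$ at a fixed $\lambda$; it is the same for every $\lambda$. In both cases $\mc V$ is the variance of $\mathsf P$. We say that the statistic is \textbf{asymptotically} $\mc N(0,\sigma^2)$ if, as $N\to\infty$, $\mathsf P$ converges weakly in probability to this normal law and $\E|\mc V-\sigma^2|\to0$.

The lengths enter through
\[
\varphi(s)=\int(1-e^{-sl})\,\mu(\mathrm dl),\qquad g=M\varphi(\eta).
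\]
We consider scales $\eta=\eta_N$ for which
\begin{equation}\label{eq:meso}
\varphi(\eta)\to0,\qquad g\to\infty.
\end{equation}
In Model 1 we have $\E e^{-\eta L}=(1-\varphi(\eta))^{|E|}$. For fixed $\mu$, condition \eqref{eq:meso} therefore says that $\eta\to0$ and $\eta L\to\infty$ in probability. Since the mean level spacing is $\pi/L$, this is the whole mesoscopic range. In Model 2 we also require that long edges do not accumulate at a vertex:
\begin{equation}\label{eq:spread}
g_*:=\max_v\sum_{e\ni v}(1-e^{-\eta l_e})=o(\sqrt g).
\end{equation}

\begin{theorem}\label{thm:general}
Consider either model. Assume \eqref{eq:meso}, and in Model 2 also \eqref{eq:spread}.
\begin{enumerate}[(i)]
\item Suppose that $\varphi(\eta s)/\varphi(\eta)\to\Phi(s)$ for every $s>0$. Then there is a positive measure $K$ on $[0,\infty)$ with $\int e^{-st}K(\mathrm dt)=-(\log\Phi)''(s)$, and for every test function the statistic is asymptotically $\mc N(0,\sigma^2)$ with
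\begin{equation}\label{eq:variance}
\sigma^2=\frac4{\beta_0}\int|\hat h(t)|^2K(\mathrm dt).
\end{equation}
\item We have $\E\mc V\to\sigma^2_{\beta_0}(h)$ for every test function if and only if
\begin{equation}\label{eq:lindeberg}
\int(1\wedge\eta l)^2\,\mu(\mathrm dl)=o\Bigl(\int(1\wedge\eta l)\,\mu(\mathrm dl)\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

For a fixed length distribution we can list all possible limits. Recall that a positive function $\ell$ is regularly varying with index $\theta$ if $\ell(cx)/\ell(x)\to c^\theta$ as $x\to\infty$ for every $c>0$. It is slowly varying if $\theta=0$.

\begin{theorem}\label{thm:one}
In Model 1 let $\mu$ be fixed, and let $\ell(x)=\int(l\wedge x)\,\mu(\mathrm dl)$ be its truncated mean.
\begin{enumerate}[(i)]
\item If $\ell$ is regularly varying with index $1-\alpha$, where $\alpha\in[0,1]$, then on every scale satisfying \eqref{eq:meso} the statistic is asymptotically $\mc N(0,\alpha\sigma_1^2(h))$.
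\item Conversely, let $\eta=N^{-\delta}$ for some $\delta\in(0,1)$. If $\E\mc V$ converges for every test function, then $\ell$ is regularly varying with index in $[0,1]$.
\end{enumerate}
In particular, the GOE variance holds for all test functions if and only if $\ell$ is slowly varying. For each $\beta>1$, the law with $\mu(x,\infty)=x^{-1/\beta}$ for $x\geq1$ gives the variance $\sigma_\beta^2(h)$.
\end{theorem}

A finite mean is thus sufficient for the GOE variance. With real vertex matrices, the tails $x^{-1/2}$ and $x^{-1/4}$ give time-reversal invariant Laplacians with the GUE and GSE variances.

For Model 2, partition the edges of $K_{N+1}$ into matchings of size $\lfloor(N+1)/2\rfloor$. List the edges as $e_1,e_2,\dots$, one matching after another.

\begin{theorem}\label{thm:two}
In Model 2 let $|E|^{-1}\ll\eta\ll1$.
\begin{enumerate}[(i)]
\item Suppose that $L\ge c|E|$ and $\max_v\sum_{e\ni v}l_e\le CN$ for constants $c,C>0$, and that $\eta\max_el_e\to0$. Then the statistic is asymptotically $\mc N(0,\sigma_2^2(h))$.
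\item Let $\beta>2$ and $l_{e_j}=c_Nj^{-\beta/2}$, with $c_N$ chosen so that the mean length is $1$. Then the statistic is asymptotically $\mc N(0,\sigma_\beta^2(h))$.
\end{enumerate}
\end{theorem}

\section{Trace Formula}\label{s:trace}

Replace $e^{ikl_e}$ in $\Omega$ by a variable $\zeta_e$ in the unit disc, and expand
\[
Z=\tr\log(1-\Sigma\Omega)=\sum_{\mathbf n\neq0}c_{\mathbf n}\zeta^{\mathbf n},\qquad t_{\mathbf n}=\sum_en_el_e.
\]
The coefficient $c_{\mathbf n}$ collects the closed walks that traverse each edge $e$ exactly $n_e$ times. With this grouping, the trace formula \cite{KS,BE} (see also \cite[Section 3]{MO}) reads
\begin{equation}\label{eq:trace}
\mc L_{\lambda,\eta,h}=-2\eta\Re\sum_{\mathbf n}c_{\mathbf n}t_{\mathbf n}\hat h(\eta t_{\mathbf n})\,\omega^{\mathbf n},\qquad\omega_e=e^{i\lambda l_e}.
\end{equation}
The sum is finite. From now on the $\omega_e$ are independent and uniform on the unit circle, and $Y$ denotes the resulting right-hand side. In Model 1 the lengths are almost surely rationally independent. By the Kronecker--Weyl theorem, used as in \cite{BG}, $\mathsf P$ is the conditional law of $Y$ given the metric graph. In Model 2 the phases can be absorbed into $\Sigma$, so $\mathsf P$ is the law of $Y$.

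For $\Im w>0$ put $\zeta_e(w)=\omega_ee^{i\eta wl_e}$. A real shift of $w$ only rotates the phases, so it does not change any distribution. Define $\tilde h$ by $\int\tilde h(x)e^{ixt}\diff x=2e^{|t|}\hat h(t)$. This function is real and $O((1+x^2)^{-1})$. Integrating term by term gives
\begin{equation}\label{eq:field}
Y=\int\tilde h(x)X(x+i)\diff x,\qquad X(w)=-\Im\partial_wZ.
\end{equation}

To \textbf{remove} a set $\mc A$ of edges means to set $\zeta_e=0$ for $e\in\mc A$. We write $Y^{\mc A}$ for the resulting value of \eqref{eq:field}, and call the halves of the removed edges \textbf{ports}. The wave generated at a port $a$ is the solution of $\psi=\Sigma(\Omega\psi+\mathbf e_a)$; its entry $\psi_x$ is the amplitude leaving a vertex along the half-edge $x$. Since $\Sigma$ is unitary and $(\Omega\psi)_a=0$, we have the flux identity
\begin{equation}\label{eq:flux}
\sum_x\bigl(1-\zeta_x(w)\overline{\zeta_x(w')}\bigr)\psi_x(w)\overline{\psi_x(w')}=1.
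\end{equation}
Here $\zeta_x$ and $l_x$ refer to the edge containing $x$. If that edge has not been removed, then
\[
\zeta_x(w)\overline{\zeta_x(w')}=e^{-\eta sl_x},\qquad s:=-i(w-\bar w').
\]
The \textbf{scattering matrix} $S=S^{\mc A}(w)$ is the restriction of $(\Sigma^{-1}-\Omega)^{-1}$ to the ports, so that $S_{xa}=\psi_x$. Flux conservation makes it a contraction, and it is symmetric if $\Sigma$ is. It does not depend on the lengths or phases of the edges in $\mc A$.

Now restore an edge $f\in\mc A$, whose two ports form the set $I$. Put
\[
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\zeta_fS_{II}J,\qquad\tau=\tr(S_{II}J),\qquad\varepsilon=|\tau|^2+|\det S_{II}|.
\]
The eigenvalues of $B$ have modulus at most $|\zeta_f|(1\wedge2\sqrt\varepsilon)$. By Schur's formula, $Z$ increases by $\tr\log(1-B)$. The new wave generated at a port $a\notin I$ satisfies
\begin{equation}\label{eq:restore}
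\psi_I=(1-B)^{-1}S_{Ia},\qquad\psi_x=S_{xa}+\zeta_fS_{xI}J\psi_I
\end{equation}
for every port $x$ of $\mc A$. Write $\E_f$ for the average over $\omega_f$. Since $S_{Ia}S_{Ia}^*\le1-BB^*$, we have
\begin{equation}\label{eq:average}
\E_f\|\psi_I\|^2=\sum_{n\geq0}\|B^nS_{Ia}\|^2\le\sum_{n\ge0}\tr B^n(1-BB^*)B^{*n}=2.
\end{equation}

Finally, let $B_e$ be the matrix $B$ for $\mc A=\{e\}$. The chain rule gives
\begin{equation}\label{eq:local}
X(w)=\sum_e\eta l_e\,y_e(w),\qquad y_e=\Re\tr B_e(1-B_e)^{-1}.
\end{equation}
We have $\E_ey_e=0$, $y_e\ge-1$ and $|y_e|\le2|\zeta_e|/(1-|\zeta_e|)$. Together these imply
\begin{equation}\label{eq:ybound}
\E_e|y_e|\le4|\zeta_e|.
\end{equation}

\section{Proof of Theorem \ref{thm:general}}\label{s:general}

Throughout this section $w,w'$ lie in the strip $\mathbb S=\{1/2\le\Im w\le2\}$, and $|\mc A|\le3$. In Model 1 the edges of $\mc A$ are chosen uniformly without replacement, and their halves are labelled at random. Estimates then hold conditionally on the lengths of these edges, uniformly in their values. In Model 2 the edges are deterministic and estimates are uniform in their choice. For a random variable, $\|\cdot\|_2$ denotes the $L^2$ norm. For $\Re s>0$ we will use the elementary bounds
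\begin{equation}\label{eq:phibounds}
(1\wedge\Re s)\,\varphi(\eta)\le|\varphi(\eta s)|\le\int|1-e^{-\eta sl}|\,\mu(\mathrm dl)\le C(1+|s|)\varphi(\eta).
\end{equation}

Let $\tilde Y$ be a copy of $Y$ on the same quantum graph with independent phases. Let $T$ stand for either $Y$ or $Y-\tilde Y$. The second choice will give the statement for an individual graph. The models enter only through the next two propositions, which are proved in Sections \ref{s:model1} and \ref{s:model2}.

\begin{proposition}\label{prop:small}
Uniformly in $w\in\mathbb S$, every entry of $S$ satisfies $\E|S_{xy}|^2=o(1)$. If the ports $x,y,x',y'$ are not all equal, then $\E|S_{xy}S_{x'y'}|^2=o(1/g)$.
\end{proposition}

\begin{proposition}\label{prop:cov}
Let $\mc A=\{e\}$ and let $F$ be bounded and Lipschitz. Uniformly for $w,w'$ in compact subsets of $\mathbb S$,
\[
\E\bigl[\tau(w)\overline{\tau(w')}F(T^{e})\bigr]=\frac4{\beta_0}\,\frac{\E F(T)}{M\varphi(\eta s)}+o(1/g).
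\]
\end{proposition}

The second is a version of Ericson's formula \cite{Er} for correlations of scattering amplitudes.

\subsection{The central limit theorem}

We first record the effect of restoring one edge. This uses only Proposition \ref{prop:small}.

\begin{lemma}\label{lem:restore}
Restore an edge $f\in\mc A$, with the notation of \eqref{eq:restore}.
\begin{enumerate}[(i)]
\item For every port $x$ of $\mc A$ we have $\|\psi_x-S_{xa}\|_2=o(g^{-1/2})$.
\item Let $D=Y^{\mc A\setminus f}-Y^{\mc A}$ and $D_1=\int\tilde h(x)\Im(\zeta_f\tau)'(x+i)\diff x$. Then $|D|\le C$, and both $\|D-D_1\|_2$ and $\|D^2\|_2$ are $o(g^{-1/2})$.
\item Suppose that $x\ne a$ and that $\|S_{xa}\|_2$ and $\|\tau\|_2$ are $O(g^{-1/2})$ on $\mathbb S$. Then, for bounded Lipschitz $F$,
\[
\E\bigl[\psi_x(w)\overline{\psi_x(w')}F(T^{\mc A\setminus f})\bigr]=\E\bigl[S_{xa}(w)\overline{S_{xa}(w')}F(T^{\mc A})\bigr]+o(1/g).
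\]
\end{enumerate}
\end{lemma}

\begin{proof}
Proposition \ref{prop:small} gives $\E\varepsilon^2=o(1/g)$. If $\varepsilon\le1/16$, then $\|(1-B)^{-1}\|\le C$, and so $|\psi_x-S_{xa}|\le C\|S_{xI}\|\|S_{Ia}\|$. This product is $o(g^{-1/2})$ in $L^2$ because $a\notin I$. The event $\varepsilon>1/16$ has probability $o(1/g)$ and does not depend on $\omega_f$, so on it we can use \eqref{eq:average}. This proves (i).

The function $\Im(\tr\log(1-B)+\zeta_f\tau)$ is harmonic in $w$. By the bound on the eigenvalues of $B$, its modulus is at most $C\varepsilon$. Its gradient at $x+i$ is therefore at most $C$ times the average of $\varepsilon$ over the disc of radius $1/2$ about that point. Hence $D-D_1$ is bounded and is $o(g^{-1/2})$ in $L^2$. By Cauchy's formula, $D_1$ is bounded and $\E D_1^4\le C\sup_w\E|\tau|^4=o(1/g)$. This proves (ii).

For (iii), replace $\psi_x$ by $S_{xa}$ using (i) and the Cauchy--Schwarz inequality. The hypothesis on $\tau$ and (ii) give $\|T^{\mc A\setminus f}-T^{\mc A}\|_2=O(g^{-1/2})$. Since $\|S_{xa}(w)S_{xa}(w')\|_2=o(g^{-1/2})$, we can also replace the argument of $F$.
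\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) By \eqref{eq:phibounds} and Vitali's theorem, the convergence to $\Phi$ is locally uniform in $\Re s>0$, and $\Phi$ has no zeros there. As a limit of Bernstein functions, $\Phi$ is a Bernstein function. Thus $\Phi'$ and $1/\Phi$ are completely monotone \cite{SSV}, and so is $-(\Phi'/\Phi)'$. Bernstein's theorem provides the measure $K$.

Let $F$ have bounded first and second derivatives. We claim that
\begin{equation}\label{eq:stein}
\E[YF(T)]=\sigma^2\,\E F'(T)+o(1).
\end{equation}
Apply Lemma \ref{lem:restore} with $\mc A=\{e\}$. Proposition \ref{prop:cov} with the constant function $1$ shows that $\tau$, and hence $D$, is $O(g^{-1/2})$ in $L^2$. The variable $T-D$ does not depend on $\omega_e$, so
\[
\E[y_eF(T)]=\E\bigl[y_e\bigl(F(T)-F(T-D)\bigr)\bigr].
\]
The difference $F(T)-F(T-D)$ is bounded. By Taylor's formula it equals
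\[
D_1F'(T^e)+O\bigl(|D-D_1|+D^2+\tilde D^2\bigr),
\]
where $\tilde D$ is the analogue of $D$ for $\tilde Y$. The remainder is $o(g^{-1/2})$ in $L^2$. On the event $\varepsilon\le1/16$ we have $y_e=\Re(\zeta_e\tau)+O(|\zeta_e|\varepsilon)$. By \eqref{eq:ybound}, the complementary event contributes $|\zeta_e|\,o(1/g)$. Therefore
\[
\E[y_eF(T)]=\E\bigl[\Re(\zeta_e\tau)D_1F'(T^e)\bigr]+|\zeta_e|\,o(1/g).
\]
For $\Im w=1$ we have $\E\sum_e\eta l_e|\zeta_e|\le g$, so the errors sum to $o(1)$ in \eqref{eq:local}. Averaging the main term over $\omega_e$ and using \eqref{eq:field}, we obtain
\[
\E[YF(T)]=-\frac12\iint\tilde h(x)\tilde h(x')\Im\partial_{\bar w'}H(x+i,x'+i)\diff x\diff x'+o(1),
\]
where
\[
H(w,w')=\E\sum_e\eta l_ee^{-\eta sl_e}\,\tau_e(w)\overline{\tau_e(w')}F'(T^e).
\]
This function is antiholomorphic in $w'$ and uniformly bounded on $\mathbb S^2$. The length $l_e$ is independent of $(\tau_e,T^e)$, and $\E\sum_el_ee^{-\eta sl_e}=\frac M2\varphi'(\eta s)$. Proposition \ref{prop:cov} thus gives, locally uniformly,
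\[
H(w,w')=\frac2{\beta_0}(\log\Phi)'(s)\,\E F'(T)+o(1).
\]
Now $\partial_{\bar w'}=i\partial_s$, and $s=2-i(x-x')$ on the lines of integration. Cauchy's formula and dominated convergence give \eqref{eq:stein}, since
\[
\frac1{\beta_0}\int e^{-2t}\Bigl|\int\tilde h(x)e^{ixt}\diff x\Bigr|^2K(\mathrm dt)=\frac4{\beta_0}\int|\hat h(t)|^2K(\mathrm dt)=\sigma^2.
\]

Taking $T=Y$ and $F(y)=y$ gives $\E\mc V=\E Y^2\to\sigma^2$. Every limit point of the law of $Y$ then satisfies Stein's equation, so $Y\Rightarrow\mc N(0,\sigma^2)$. Taking $T=Y-\tilde Y$ and using the symmetry between the two copies gives $Y-\tilde Y\Rightarrow\mc N(0,2\sigma^2)$. In Model 1 the characteristic function $\chi$ of $\mathsf P$ therefore satisfies
\[
\E\chi(\theta)\to e^{-\sigma^2\theta^2/2},\qquad\E|\chi(\theta)|^2\to e^{-\sigma^2\theta^2}.
\]
Hence $\mathsf P$ converges in probability. By lower semicontinuity of the second moment, $(\sigma^2-\mc V)_+\to0$ in probability. Together with $\E\mc V\to\sigma^2$, this gives $\E|\mc V-\sigma^2|\to0$.

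(ii) By \eqref{eq:phibounds} and Montel's theorem, every subsequence has a further subsequence to which (i) applies. The values \eqref{eq:variance} for all test functions determine $K$. In turn $K$ determines $\Phi$, because $\Phi(1)=1$ and $0\le\Phi'(s)/\Phi(s)\le1/s$. Thus the limit is $\sigma_{\beta_0}^2$ exactly when $\Phi(s)=s$. Since $\Phi(s)/s$ is analytic and non-increasing, this is equivalent to $\Phi(2)=2$. Finally,
\[
2\varphi(\eta)-\varphi(2\eta)=\int(1-e^{-\eta l})^2\,\mu(\mathrm dl),
\]
so $\varphi(2\eta)/\varphi(\eta)\to2$ is equivalent to \eqref{eq:lindeberg}.
\end{proof}

\subsection{Scattering estimates for Model 1}\label{s:model1}

Model 1 is a uniform pairing of the half-edges, conditioned to give a simple graph. The conditioning event has probability bounded below \cite{Bol}. It therefore suffices to prove upper bounds for the unconditioned pairing, which we can build one edge at a time. We analyse this process by the differential equation method \cite{Wor}.

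Fix $\varrho<1$ and start with all $M$ half-edges as ports, so that $S=\Sigma$. At each step, join a uniform pair of ports by an edge with $\zeta=\varrho\omega$, where $\omega$ is a new uniform phase. When $n$ ports remain, put
\[
q_n=\frac1n\sum_{x,y}|S_{xy}|^4,\qquad r_n=\frac1n\sum_x|S_{xx}|^2.
\]

\begin{lemma}\label{lem:flow}
Uniformly in $\varrho$, we have $\E q_m\le C\bigl((m/M)^{1/4}+m^{-1/10}\bigr)$ and $\E r_m^2\le Cm^{-5/4}$.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. Let $\E_n$ denote expectation over the step from $n$ to $n-2$ ports. We first show that $q_n$ and $r_n$ change by $O(1/n)$ in this step, and that
\begin{align}
\E_nr_{n-2}&\le r_n+\frac Cn\Bigl(q_nr_n+r_n^2+\frac1n\Bigr),\label{eq:rdrift}\\
\E_nq_{n-2}&\le q_n+\frac2n\Bigl(-q_n+q_n^2+C\sqrt{r_n+1/n}\Bigr).\label{eq:qdrift}
\end{align}

Let $I=\{a,b\}$ be the chosen pair. Let $u,v$ be columns $a,b$ of $S$, restricted to the other ports. By \eqref{eq:restore}, the new scattering matrix is the restriction of $S$ plus
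\begin{equation}\label{eq:update}
\delta=\frac{\zeta(1-\zeta S_{ab})(uv^{\mathsf T}+vu^{\mathsf T})+\zeta^2(S_{bb}uu^{\mathsf T}+S_{aa}vv^{\mathsf T})}{(1-\zeta S_{ab})^2-\zeta^2S_{aa}S_{bb}}.
\end{equation}
The average of $\delta$ over $\omega$ is zero. It is a difference of two contractions and has rank at most two, so its trace norm is at most $4$. This bounds the increment of $r_n$. Entry by entry,
\begin{equation}\label{eq:quartic}
|S+\delta|^4=|S|^4+4\Re(|S|^2\bar S\delta)+|\delta|^4+O\bigl(|S|^2|\delta|^2+|S||\delta|^3\bigr).
\end{equation}
The matrix with entries $|S_{xy}|^2\bar S_{xy}$ has norm at most one by Schur's test. All terms after the first therefore have bounded sum over $x,y$, which bounds the increment of $q_n$.

Because $S$ is a contraction,
\[
\E_n|S_{ab}|^2+\E_n\sum_x|u_xv_x|^2+\E_n\sum_{x,y}|S_{xy}u_xv_y|^2\le\frac Cn.
\]
Outside an event of probability $O(1/n+r_n^2)$, both $|S_{ab}|$ and $|S_{aa}S_{bb}|$ are at most $1/4$. The denominator in \eqref{eq:update} is then bounded below, and
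\[
\sum_x|\delta_{xx}|^2\le C\sum_x\bigl(|u_xv_x|^2+|S_{bb}|^2|u_x|^4+|S_{aa}|^2|v_x|^4\bigr).
\]
The right-hand side has mean $O(1/n+q_nr_n)$. Since $\E_nr_{n-2}=r_n+(n-2)^{-1}\E_n\sum_x|\delta_{xx}|^2$, we obtain \eqref{eq:rdrift}.

For \eqref{eq:qdrift}, sum \eqref{eq:quartic} over the remaining ports and divide by $n-2$. An off-diagonal entry survives with probability $(n-2)(n-3)/(n(n-1))$, so the first term has mean at most $q_n-2(q_n-r_n)/n$. The second has mean zero. In the other terms we may replace $\delta$ by $\delta_0=\zeta(uv^{\mathsf T}+vu^{\mathsf T})$, since the Hilbert--Schmidt norm of $\delta-\delta_0$ is at most $C\|S_{II}\|$, which has mean $O(\sqrt{r_n+1/n})$. Next,
\[
\sum_{x,y}|(\delta_0)_{xy}|^4\le2\sum_x|u_x|^4\sum_y|v_y|^4+C\sum_x|u_xv_x|^2,
\]
and this has mean at most $2q_n^2+C/n$. The error terms in \eqref{eq:quartic} have total mean $O(n^{-1/2})$ by the Cauchy--Schwarz inequality. This proves \eqref{eq:qdrift}.

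By Azuma's inequality, with probability $1-O(m^{-2})$ the martingale parts of $q_n$ and $r_n$, started at $n=M$, have modulus at most $n^{-1/3}$ for all $n\ge m$. Let $\bar q_n$ be $q_n$ minus its martingale part, and put $b_n=\frac12(n/M)^{1/4}+n^{-1/10}$. On this event we claim that
\begin{equation}\label{eq:boot}
\bar q_n\le b_n,\qquad q_n\le2b_n,\qquad r_n\le n^{-1/4}
\end{equation}
for all $n\geq m$. This holds at $n=M$, where $q_M=1/(d-1)$ and $r_M=0$. Suppose that it holds down to $n$. Then $q_n\le b_n+n^{-1/3}\le2/3$, and \eqref{eq:qdrift} gives
\[
\bar q_{n-2}\le\Bigl(1-\frac2{3n}\Bigr)b_n+Cn^{-9/8}\le b_{n-2}.
\]
Moreover $\sum_{k\le M}(b_k+k^{-1/4})/k\le C$. Hence \eqref{eq:rdrift} and Gronwall's inequality give $r_{n-2}\le Cn^{-1/3}$. This completes the induction and proves the bound on $\E q_m$.

Let $\mc E_n$ be the event that \eqref{eq:boot} holds down to $n$. By \eqref{eq:rdrift},
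\[
\E[r_{n-2};\mc E_{n-2}]\le\Bigl(1+\frac{C(b_n+n^{-1/4})}n\Bigr)\E[r_n;\mc E_n]+\frac C{n^2}.
\]
Thus $\E[r_m;\mc E_m]\le C/m$. Since $r_m\le m^{-1/4}$ on $\mc E_m$, the bound on $\E r_m^2$ follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small} for Model 1]
We compare absorption along the edges with random removal of edges. Let $Q$ be an entry of $S$ or a product of two entries. For a given pairing, $Q=\sum Q_{\mathbf n}\zeta^{\mathbf n}$ is holomorphic and bounded by one on the polydisc. Its mean square is
\[
\sum_{\mathbf n}|Q_{\mathbf n}|^2\prod_e\E|\zeta_e|^{2n_e}.
\]
For $n\ge1$ and $w\in\mathbb S$ we have $\E|\zeta_e|^{2n}\le1-\varphi(\eta)$. We therefore get an upper bound by removing each edge independently with probability $\varphi(\eta)$, setting $\zeta_e=\varrho\omega_e$ on the others, and letting $\varrho\uparrow1$.

The resulting number $m$ of ports lies in $[g/2,2g]$ with probability $1-O(e^{-cg})$. Given $m$, the scattering matrix is that of Lemma \ref{lem:flow}, and the ports of $\mc A$ are sampled uniformly from the $m$ ports without replacement. A product of two entries then has mean square at most
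\[
\frac{\E q_m}{m-1},\qquad\frac{\E r_m}{m-2},\qquad2\E r_m^2,
\]
according as it contains no diagonal entry, one diagonal entry, or two distinct diagonal entries. Each bound is $o(1/g)$, since $g\to\infty$ and $g/M\to0$. In the same way $\E|S_{xx}|^2=o(1)$ and
\begin{equation}\label{eq:offdiag}
\E|S_{xy}|^2=O(1/g)\qquad(x\ne y).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov} for Model 1]
Let $a,b$ be the halves of $e$. Let $f$ be a second random edge, let $c$ be one of its halves, and write $S=S^{\{e,f\}}$. Take \eqref{eq:flux} for the wave generated at $a$ with only $e$ removed, multiply by $F(T^e)$ and take expectations. The two ports contribute $o(1)$, so
\[
(M-2)\,\E\bigl[(1-e^{-\eta sl_f})\psi_c(w)\overline{\psi_c(w')}F(T^e)\bigr]=\E F(T)+o(1).
\]
By \eqref{eq:offdiag}, we may apply Lemma \ref{lem:restore}(iii) conditionally on $l_f$. Using \eqref{eq:phibounds}, we find
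\[
\E\bigl[S_{ca}(w)\overline{S_{ca}(w')}F(T^{\{e,f\}})\bigr]=\frac{\E F(T)}{M\varphi(\eta s)}+o(1/g).
\]
With probability $1-O(1/N)$, the four ports lie at distinct vertices that are pairwise non-adjacent in the remaining graph. Given such a remaining graph, all pairings and labellings of the four ports are equally likely. We can therefore replace $c$ by $b$ at a cost $O(1/N)=o(1/g)$. Restoring $f$ by Lemma \ref{lem:restore}(iii), and using $\tau=2S^{\{e\}}_{ba}$, completes the proof.
\end{proof}

\subsection{Scattering estimates for Model 2}\label{s:model2}

We begin with a consequence of the Schwinger--Dyson equations for one Haar matrix.

\begin{lemma}\label{lem:haar}
Let $W\in\mathrm U(N)$ be Haar distributed. Let $A$ be a matrix with $\|A\|<1$ and $A\mathbf e_x=0$, and let $\xi$ be a vector with $\xi\xi^*\le1-AA^*$. Then the solution of $\psi=W(A\psi+\xi)$ satisfies
\[
\E|\psi_x|^4\le C\bigl(\tr(1-A^*A)\bigr)^{-2}.
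\]
\end{lemma}

\begin{proof}
Put $P=1-A^*A$, $P_*=1-AA^*$, $R=(1-WA)^{-1}$ and $\Theta=P^{1/2}RWP_*^{1/2}$. Closing the first block of the unitary matrix
\[
\begin{pmatrix}A&P_*^{1/2}\\P^{1/2}&-A^*\end{pmatrix}
\]
with $W$ gives the unitary matrix $\Theta-A^*$, so $\|\Theta\|\le2$. Since $\psi=RW\xi$, it follows that $\|P^{1/2}\psi\|\le2$. Also $P^{1/2}RP^{1/2}=P+\Theta A$ has norm at most $3$. As $P\mathbf e_x=\mathbf e_x$, we obtain $|\psi_x|\le2$ and $|(RP\psi)_x|\le6$.

By left invariance of Haar measure, $\E\,\partial_j(\cdot)=0$ for the derivation defined by $\partial_jW=\mathbf e_j\mathbf e_x^{\mathsf T}W$ and $\partial_j\bar W=-\mathbf e_x\mathbf e_j^{\mathsf T}\bar W$. Since $R\mathbf e_x=\mathbf e_x$, we have $\partial_j\psi=\psi_xR\mathbf e_j$ and $\partial_j\bar\psi=-\bar\psi_j\mathbf e_x$. Apply $\partial_j$ to $(P\psi)_j\psi_x^{p-1}\bar\psi_x^{\,p}$ and sum over $j$:
\[
\E\bigl[\tr(PR)|\psi_x|^{2p}\bigr]=\E\bigl[\bigl(p\,\psi^*P\psi-(p-1)(RP\psi)_x\bar\psi_x\bigr)|\psi_x|^{2p-2}\bigr].
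\]
Because $R+R^*\ge1$, we have $\Re\tr(PR)\ge\frac12\tr P$. Taking $p=1$ and then $p=2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small} for Model 2]
It suffices to show that $\E|S_{xy}|^4=o(1/g)$ for all ports $x,y$. Let $v$ be the vertex of $x$, and condition on the other vertex matrices. The amplitudes leaving $v$ solve the equation of Lemma \ref{lem:haar} with $W=U^{(v)}$. Here $A$ describes first returns to $v$, and $\xi$ is the wave first reaching $v$ from $y$. The block matrix $(A\ \ \xi)$ is a contraction, and $A\mathbf e_x=0$ because $x$ is a port.

Let $\Xi$ be the scattering matrix of $G-v$ between the $N$ half-edges pointing to $v$, and put $\kappa=\tr(1-\Xi^*\Xi)$. The matrix $A$ is obtained by multiplying $\Xi$ on both sides by diagonal strict contractions. Hence $\tr(1-A^*A)\ge\kappa$, and
\begin{equation}\label{eq:kappa}
\E|S_{xy}|^4\le C\,\E(1\wedge\kappa^{-2}).
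\end{equation}

We bound the lower tail of $\kappa$ by an exchangeable pair argument, in the spirit of \cite{Ch}. For a half-edge $b$ not at $v$, let $\Psi_b\in\mathbb C^N$ list the amplitudes on $b$ generated by the $N$ inputs of $G-v$. Put $p_b=1-e^{-\eta l_b}$, so that $p_b\le1-|\zeta_b|^2$. By \eqref{eq:flux},
\begin{equation}\label{eq:absorb}
\sum_bp_b\|\Psi_b\|^2\le\kappa,
\end{equation}
where $b$ runs over the halves of edges not incident to $v$.

Fix such a $b$, at a vertex $u$, and let $c=c(b)$ be the half-edge at $u$ pointing to $v$. Thus $\Psi_c$ is a row of $\Xi$. Exchange rows $b$ and $c$ of $U^{(u)}$, and mark the new quantities with a prime. The exchange preserves the law. It changes $\Sigma^{-1}$, and hence $\Xi$, by a matrix of rank at most one, so $|\kappa'-\kappa|\le1$.

Let $\Psi^0$ denote the amplitudes when the wave leaving along $b$ is absorbed. Then $\Psi_b=\Psi_b^0+\gamma_1\Psi_b$ and $\Psi_c=\Psi_c^0+\gamma_2\Psi_b$, where $\gamma_1,\gamma_2$ are scattering amplitudes of modulus at most one. The exchange simply swaps $\Psi_b^0$ and $\Psi_c^0$. Consequently $\|\Psi_c\|\le\|\Psi_b\|+2\|\Psi'_b\|$, and for every $k\geq1$,
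\[
\E\bigl[\|\Psi_c\|^2;\kappa\le k-1\bigr]\le10\,\E\bigl[\|\Psi_b\|^2;\kappa\le k\bigr].
\]
Multiply by $p_b$ and sum over $b$. The numbers $1-\|\Psi_c\|^2$, one for each row of $\Xi$, are non-negative and sum to $\kappa$. Thus $\sum_bp_b\|\Psi_{c(b)}\|^2\ge g-2g_*-g_*\kappa$, and \eqref{eq:absorb} gives
\[
(g-2g_*-g_*k)\,\Prob(\kappa\le k-1)\le10k\,\Prob(\kappa\le k).
\]
Put $k_0=g/(40(1+g_*))$. For large $N$ and $1\le k\le k_0$, this implies $\Prob(\kappa\le k-1)\le\frac12\Prob(\kappa\le k)$. Hence $\Prob(\kappa\le k_0/2)\le2^{1-k_0/2}$. By \eqref{eq:spread} we have $k_0/\sqrt g\to\infty$, so \eqref{eq:kappa} is $o(1/g)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov} for Model 2]
Remove $e$, let $a,b$ be its halves, and let $o$ be the vertex of $a$. For the wave generated at $a$, put
\[
\mc I_x=\E\bigl[\psi_x(w)\overline{\psi_x(w')}F(T^e)\bigr].
\]
Let $\mc J_u$ be the average of $\mc I_x$ over the half-edges at $u$, and let $\mc J$ be the average of $\mc J_u$ over $u\ne o$. Write $\bar x$ for the other half of the edge containing $x$. Unitarity of $U^{(u)}$ gives
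\begin{equation}\label{eq:vertex}
\mc J_u=\frac1N\sum_{x\text{ at }u}\zeta_x(w)\overline{\zeta_x(w')}\,\mc I_{\bar x}+\frac{\mathbf 1_{u=o}}N\E F(T^e).
\end{equation}
Suppose that $x,x'$ are at the same vertex and that we also remove their edges. Exchanging rows $x$ and $x'$ of $\Sigma$ then preserves the law and the value of $T^{\mc A}$, while it swaps $S_{xa}$ and $S_{x'a}$.

First take $F=1$ and $w=w'$. This symmetry and Lemma \ref{lem:restore}(i) give $|\sqrt{\mc I_x}-\sqrt{\mc I_{x'}}|=o(g^{-1/2})$. Thus $\mc I_x=(1+o(1))\mc J_u+o(1/g)$ for $x$ at $u$. Inserting this in \eqref{eq:vertex}, and using $N^{-2}=o(1/g)$, we obtain
\[
\mc J_o\le\frac1N+2\mc J+o(1/g),\qquad\max_{u\ne o}\mc J_u\le2\mc J+o(1/g).
\]
The sum of $1-|\zeta_x|^2$ at any vertex is $O(1+g_*)=o(N)$. A second use of \eqref{eq:vertex} therefore gives $\mc J_u=(1+o(1))\mc J+o(1/g)$ for $u\ne o$. Now \eqref{eq:flux} forces $\mc J=O(1/g)$. Hence
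\begin{equation}\label{eq:intensity}
\E|\psi_x|^2=O(1/g)\quad\text{for $x$ not at $o$},\qquad\E|\psi_x|^2=O(1/N+1/g)\quad\text{for $x$ at $o$}.
\end{equation}
In particular $\|\tau\|_2=O(g^{-1/2})$ for every edge. Removing a further edge amounts to averaging an amplitude over its phase, so these bounds persist under removal.

For general $F,w,w'$ we may now apply Lemma \ref{lem:restore}(iii). With the same symmetry, it gives $\mc I_x=\mc J_u+o(1/g)$ for $x$ at $u\ne o$. Then \eqref{eq:vertex} and \eqref{eq:intensity} give $\mc I_x=\mc J+o(1/g)$ for every $x$ not at $o$. Multiply \eqref{eq:flux} by $F(T^e)$ and take expectations. The half-edges at $o$ contribute $O((1+g_*)(1/N+1/g))=o(1)$, so
\[
M\varphi(\eta s)\,\mc J=\E F(T)+o(1).
\]
This evaluates $\mc I_b=\E[S_{ba}(w)\overline{S_{ba}(w')}F(T^e)]$. The same argument applies to $S_{ab}$. The mixed terms in $\tau(w)\overline{\tau(w')}$ have zero expectation against $F(T^e)$, as we see by changing the sign of row $a$ of $\Sigma$. The total coefficient is thus $2=4/\beta_0$.
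\end{proof}

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:two}}\label{s:examples}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We have $\varphi(s)/s=\int_0^\infty e^{-sx}\diff\ell(x)$. Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT} says that $\ell$ is regularly varying at infinity with index $\theta\ge0$ if and only if this transform is regularly varying at zero with index $-\theta$. The hypothesis of (i) is therefore equivalent to $\varphi(\eta s)/\varphi(\eta)\to s^\alpha$ as $\eta\to0$. In that case $-(\log\Phi)''=\alpha/s^2$ and $K(\mathrm dt)=\alpha t\diff t$, so Theorem \ref{thm:general}(i) applies.

In (ii), condition \eqref{eq:meso} holds because $\varphi(\eta)\ge c\eta$. As shown in the proof of Theorem \ref{thm:general}(ii), the limiting variances determine any subsequential limit $\Phi$. Hence $\varphi(\eta_Ns)/\varphi(\eta_N)$ converges for each $s>0$. The ratio of consecutive values of $\eta_N$ tends to one, $\varphi$ is increasing, and $\varphi(s)/s$ is decreasing. The same limit therefore holds as $\eta\to0$ continuously. It is monotone and multiplicative in $s$, so it equals $s^\alpha$ for some $\alpha\ge0$, and concavity gives $\alpha\le1$. Karamata's theorem completes the proof of (ii).

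Finally, the tail $x^{-1/\beta}$ gives $\ell(x)\sim\frac\beta{\beta-1}x^{1-1/\beta}$, so $\alpha=1/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
In (i) we have $\varphi(\eta s)\sim\eta sL/|E|$, $g\asymp N^2\eta$ and $g_*\le CN\eta$. Theorem \ref{thm:general} applies with $\Phi(s)=s$.

In (ii) put $\alpha=2/\beta<1$. Then $c_N\asymp|E|$, so for fixed $s>0$ the number $R=(\eta sc_N)^\alpha$ satisfies $1\ll R\ll|E|$. The function $1-\exp(-x^{-1/\alpha})$ is decreasing, with integral $\Gamma(1-\alpha)$ over $(0,\infty)$. Hence
\[
|E|\,\varphi(\eta s)=\sum_{j\le|E|}\Bigl(1-e^{-(j/R)^{-1/\alpha}}\Bigr)\sim\Gamma(1-\alpha)R.
\]
This gives \eqref{eq:meso} and $\Phi(s)=s^\alpha$. A vertex meets each matching at most once, and no edge is longer than any edge of the preceding matching. Thus $g_*\le1+g/N=o(\sqrt g)$. Theorem \ref{thm:general} now gives the variance $\alpha\sigma_2^2(h)=\sigma_\beta^2(h)$.
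\end{proof}

\section{Further Remarks}\label{s:remarks}

\subsection{The longest edge}

The condition $\eta\max_el_e\to0$ in Theorem \ref{thm:two}(i) cannot be weakened to $\eta\max_el_e\le1$. For $N^{-1}\le\eta\ll1$, give length $1/\eta$ to the first $\lceil\eta|E|\rceil$ edges in our list and length $1$ to the rest. The other hypotheses hold, as do \eqref{eq:meso} and \eqref{eq:spread}, but \eqref{eq:lindeberg} fails. Here $\Phi(s)$ is proportional to $s+1-e^{-s}$.

A change of index does not require any edge to carry a positive fraction of the total length. In Model 1, condition the law with tail $x^{-1/\beta}$ to lie in $[1,N^\delta]$, for any $\delta\in(0,1)$. For each $N$ this law is absolutely continuous and compactly supported, and $\max_el_e/L=O(N^{\delta-1})$. The conditioning changes $\varphi$ by $O(N^{-\delta/\beta})$. Theorem \ref{thm:general} therefore still gives $\sigma_\beta^2(h)$ for $N^{-\delta}\ll\eta\ll1$.

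\subsection{Back-scattering}

The vanishing diagonal of the vertex matrices in Model 1 matters. On a simple graph, the coefficient of $\zeta_e^2$ in $Z$ is $-\Sigma_{aa}\Sigma_{bb}$, where $a,b$ are the halves of $e$. For Kirchhoff conditions $\Sigma_{aa}=2/d-1$, and orthogonality of the monomials in \eqref{eq:trace} gives
\[
\E\mc V\ge8\Bigl(1-\frac2d\Bigr)^4|E|\int(\eta l)^2|\hat h(2\eta l)|^2\,\mu(\mathrm dl).
\]
For the tail $x^{-1/\beta}$ with $\beta>1$ and any $h\ne0$, this is of order $g$, so the variance diverges on every mesoscopic scale. For a fixed compactly supported $\mu$ and $\hat h(0)\ne0$ it is of order $N\eta^2$, so the GOE variance fails for $N^{-1/2}\ll\eta\ll1$.

\subsection{Fixed energy}

Unlike \cite{MO}, we give no rates of convergence, and we do not treat Model 1 at fixed $\lambda$ with fixed vertex matrices. There are two links to that setting. First, if $\mu$ is absolutely continuous, then the phases $e^{i\lambda l_e}$ become uniform and independent of the lengths as $\lambda\to\infty$. Thus $\E\mc V$ is also the high-energy limit of the ensemble variance of $\mc L_{\lambda,\eta,h}$. Second, replace each $U^{(v)}$ by $D_vU^{(v)}D_v$, where the $D_v$ are diagonal with independent uniform phases. These matrices are still symmetric and equi-transmitting, and $\mc L_{\lambda,\eta,h}$ then has the law of $Y$ at every fixed $\lambda$.

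All our results concern mesoscopic scales. We make no claim that the level spacings in these examples follow the $\beta$-ensemble.

\end{document}
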